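\documentclass[]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{clm}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{construction}[thm]{Construction}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\adj}{adj}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of Weiss's theorem on memoryless output nullification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear time-varying discrete-time systems $(A_k,b_k,c_k)$ with one input, one output and $n$ state variables. Weiss proved that if such a system is controllable and observable on every interval of $n$ steps, and $c_k\adj(A_k)b_k$ never vanishes, then a single memoryless time-varying output feedback brings every state, from every starting time, to the origin within $2(n^4+n^3+n^2)$ steps. We give a short self-contained proof, in which each of the three assumptions serves to make one linear map injective and the rest is a count of dimensions. No canonical form is needed. The proof is constructive and lowers the bound to $n^3+n^2$.
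\end{abstract}

\section{Introduction and main result}

A controller that multiplies the current output by a prescheduled gain stores no information about the state. Nevertheless, under natural assumptions, it can bring all states to rest in finite time. This was shown for time-invariant systems by \citet{AW05} and for time-varying systems by \citet{Wei05}. The purpose of this paper is to give a simpler proof of the time-varying theorem.

\medskip

The setting is the discrete-time system
\begin{equation}\label{equ:system}
\begin{aligned}
x_{k+1}&=A_kx_k+b_ku_k,\\
y_k&=c_kx_k,
\end{aligned}
\qquad k\in\Z,
\end{equation}
with state $x_k\in\R^n$, input $u_k\in\R$ and output $y_k\in\R$. The matrices $A_k$ may be singular. We keep the terminology of \citet{Wei05}.

\begin{dfn}
We call \eqref{equ:system} \emph{completely controllable} if, starting at any time, any state can be transferred to any prescribed state in $n$ steps.
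\end{dfn}

\begin{dfn}
We call \eqref{equ:system} \emph{completely observable} if, at any time $k$ and with the inputs known, $x_k$ can be recovered from the $n$ outputs $y_k,\dots,y_{k+n-1}$.
\end{dfn}

A memoryless linear output feedback is a rule $u_k=F_ky_k$ whose scalar gains $F_k$ are fixed in advance. It yields the closed loop
\begin{equation}\label{equ:dynamics}
x_{k+1}=(A_k+F_kb_kc_k)x_k.
\end{equation}

\begin{dfn}
We call \eqref{equ:system} \emph{uniformly nullifiable by memoryless linear output feedback}, in $N$ steps, if the gains $\{F_k\}_{k\in\Z}$ can be chosen so that \eqref{equ:dynamics} gives $x_{k+N}=0$ whatever the starting time $k$ and the starting state $x_k$.
\end{dfn}

This is a finite-time, discrete relative of the stabilisation problem of \citet{Bro99}. For time-invariant systems, \citet{AeW92} study pole assignment by periodic memoryless feedback, and \citet{ZF26} obtain nullification in continuous time by also feeding back delayed outputs.

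Write $\adj(A)$ for the adjugate of $A$, the transpose of its matrix of cofactors. We prove the following.

\begin{thm}\label{thm:main}
Let the system \eqref{equ:system} be completely controllable and completely observable, and suppose that $c_k\adj(A_k)b_k\ne0$ for all $k\in\Z$. Then it is uniformly nullifiable by memoryless linear output feedback in $n^3+n^2$ steps.
\end{thm}

With $2(n^4+n^3+n^2)$ in place of $n^3+n^2$, this is the content of Theorems~1.4 and~4.15 of \citet{Wei05}. The proof given there, which extends that of \citet{AW05}, is the only earlier one known to us. It first develops a time-varying controller canonical form and transports the adjugate condition to it. It then follows the positions of free variables in a symbolic trajectory until their pattern has been stable for long enough.

We retain several ideas from that proof: a free input is allowed exactly when the output can be nonzero, observability gives a monotone count, the free parameters are chosen generically, and states are eliminated one dimension at a time. Treating \eqref{equ:dynamics} as a linear system and dividing the input by the output afterwards is an older device, from the theory of bilinear systems \citep{GTZ73,EM77}.

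The simplification comes from two observations. First, the number of free inputs in $n$ consecutive steps lies between the dimensions of two subspaces of states, one at each end of the interval (Claim~\ref{cla:count}). This takes the place of the canonical form. Second, the adjugate condition means that the system can be run backwards from its outputs. Consequently a single interval on which the two dimensions agree is enough (Claim~\ref{cla:window}), and there is no pattern to follow.

\medskip

Section~\ref{sec:one} shows how to nullify one nonzero state of a given subspace. Section~\ref{sec:all} deduces Theorem~\ref{thm:main} and closes with two remarks.

\section{Nullification of one state}\label{sec:one}

The assumptions of Theorem~\ref{thm:main} are in force throughout this section, whose goal is the next proposition.

\begin{prop}\label{pro:one}
Let $V\subseteq\R^n$ be a subspace of dimension $r\ge1$. For every starting time there are gains under which some nonzero state in $V$ reaches the origin within $n(n-r+1)$ steps.
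\end{prop}

The assumptions are invariant under shifts of time, so we start at time $0$. A \emph{trajectory on $[s,t]$} consists of states $x_s,\dots,x_t$, together with inputs and outputs at the times $s,\dots,t-1$, that satisfy \eqref{equ:system}. A trajectory is produced by some feedback precisely when its input vanishes wherever its output does. This suggests the following construction.

\begin{construction}\label{con:main}
Put $V_0=V$. Once the subspace $V_k$ is defined, call the time $k$ \emph{active} if $c_kV_k\ne\{0\}$, and put
\[
V_{k+1}=\begin{cases}
A_kV_k+\R b_k,&\text{if $k$ is active},\\
A_kV_k,&\text{otherwise}.
\end{cases}
\]
Let $a(t)$ be the number of active times among $t,\dots,t+n-1$. Inputs and outputs at active times are also called active. A trajectory on $[s,t]$, where $s\ge0$, is \emph{admissible} if $x_s\in V_s$ and all its inactive inputs are zero.
\end{construction}

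The admissible trajectories on a given interval form a vector space. Induction on $k$ gives two facts.
\begin{enumerate}
\item[(i)] An admissible trajectory satisfies $x_k\in V_k$ throughout. Hence its inactive outputs are zero.
\item[(ii)] Every vector of $V_k$ is the state $x_k$ of an admissible trajectory on $[0,k]$, and so, on appending zero inputs, of one on $[0,t]$ for any $t\ge k$.
\end{enumerate}

Observability and controllability enter through the first claim.

\begin{clm}\label{cla:count}
For every $t\ge0$,
\[
\dim V_t\le a(t)\le\dim V_{t+n}.
\]
\end{clm}

\begin{proof}
Consider admissible trajectories on $[t,t+n]$. For those with zero input, the outputs determine $x_t\in V_t$ by observability, and only the active outputs can be nonzero by~(i). Thus $V_t$ embeds linearly in $\R^{a(t)}$.

For those with $x_t=0$, sending the active inputs to $x_{t+n}$ defines, by~(i), a linear map
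\[
G_t\colon\R^{a(t)}\to V_{t+n}.
\]
When all $n$ inputs are allowed, the corresponding map $\R^n\to\R^n$ is onto by controllability, and hence injective. Its restriction $G_t$ is therefore injective too.
\end{proof}

The adjugate condition enters through the second claim, which treats the case of equality.

\begin{clm}\label{cla:window}
Suppose that $\dim V_t=\dim V_{t+n}$. Then for each $\xi\in V_t$ there is a unique admissible trajectory $\gamma(\xi)$ on $[t,t+n]$ with $x_t=\xi$ and $x_{t+n}=0$. It depends linearly on $\xi$, and its active outputs range over all of $\R^{a(t)}$ as $\xi$ ranges over $V_t$.
\end{clm}

\begin{proof}
By Claim~\ref{cla:count}, both dimensions equal $a(t)$, so the injective map $G_t$ is a bijection. The admissible trajectory from $\xi$ with active inputs $v\in\R^{a(t)}$ ends at
\begin{equation}\label{equ:end}
A_{t+n-1}\cdots A_t\,\xi+G_tv.
\end{equation}
The first term lies in $V_{t+n}$. Hence exactly one $v$ makes \eqref{equ:end} zero, and this $v$ is linear in $\xi$.

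It remains to show that the linear map from $\xi$ to the active outputs of $\gamma(\xi)$ is onto. Since $\dim V_t=a(t)$, it suffices to show that it is injective. We have
\[
\begin{pmatrix}x_{k+1}\\ y_k\end{pmatrix}
=\begin{pmatrix}A_k&b_k\\ c_k&0\end{pmatrix}
\begin{pmatrix}x_k\\ u_k\end{pmatrix},
\qquad
\det\begin{pmatrix}A_k&b_k\\ c_k&0\end{pmatrix}=-c_k\adj(A_k)b_k\ne0,
\]
where the determinant is expanded along its last row and column. Thus $x_{k+1}=0$ and $y_k=0$ together imply $x_k=0$. If the active outputs of $\gamma(\xi)$ vanish, then by~(i) all its outputs do, and going backwards from $x_{t+n}=0$ we arrive at $\xi=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:one}]
By Claim~\ref{cla:count},
\[
r=\dim V_0\le\dim V_n\le\dim V_{2n}\le\cdots\le n.
\]
This sequence increases at most $n-r$ times, so $\dim V_t=\dim V_{t+n}$ for some $t\le n(n-r)$.

Extend each admissible trajectory on $[0,t]$ by $\gamma(x_t)$. As $\gamma$ is linear, the result is a vector space $E$ of admissible trajectories on $[0,t+n]$, all ending at the origin. By~(ii), for each $k\le t$ the state $x_k$ takes every value in $V_k$ on $E$. It follows that $x_0$ is not identically zero on $E$, and neither is any active output $y_k$. For $k<t$ this is the definition of an active time, and for $t\le k<t+n$ it follows from Claim~\ref{cla:window}.

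A real vector space is not a finite union of proper subspaces. So $E$ contains a trajectory on which $x_0$ and all the active outputs are nonzero. Using this trajectory, define for $0\le k<t+n$
\begin{equation}\label{equ:gains}
F_k=\begin{cases}
u_k/y_k,&\text{if $k$ is active},\\
0,&\text{otherwise}.
\end{cases}
\end{equation}
The inactive inputs are zero, so $u_k=F_ky_k$ at every step. These gains therefore take the nonzero state $x_0\in V$ to the origin at time $t+n\le n(n-r+1)$.
\end{proof}

\section{Uniform nullification}\label{sec:all}

The theorem follows by repeated use of Proposition~\ref{pro:one}. Note that a solution of \eqref{equ:dynamics} which has reached the origin stays there, whatever the later gains are.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a starting time. We choose the gains in consecutive stages $r=n,n-1,\dots,1$, where stage $r$ lasts $n(n-r+1)$ steps. Suppose that, when stage $r$ begins, all solutions lie in a subspace $V$ of dimension $r$, as is the case for $r=n$. Use the gains that Proposition~\ref{pro:one} provides for $V$, padded with zeros if necessary. The closed-loop transition map of the stage is linear and annihilates a nonzero vector of $V$, so it maps $V$ into a subspace of dimension $r-1$. Hence all solutions are zero after
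\[
M=\sum_{r=1}^n n(n-r+1)=\tfrac12(n^3+n^2)
\]
steps.

Choose the gains in this way on each of the intervals $[jM,(j+1)M]$, $j\in\Z$. Every interval $[k,k+2M]$ contains one of them, so $x_{k+2M}=0$ for all $k$ and all $x_k$.
\end{proof}

Two remarks follow, one on computing the gains and one on the adjugate condition.

\begin{remark}
The proof of Proposition~\ref{pro:one} is an algorithm for one stage. Compute the subspaces $V_k$ until $\dim V_t=\dim V_{t+n}$. Choose $x_0\in V$ and the active inputs before time $t$, find the remaining active inputs by setting \eqref{equ:end} equal to zero, and read off the gains from \eqref{equ:gains}. Every choice outside a finite union of proper subspaces succeeds.
\end{remark}

\begin{remark}
In each stage the adjugate condition is used only at the times $t,\dots,t+n-1$. For a completely controllable and completely observable system, it is therefore enough that, for some $L$, every $L$ consecutive times include a run of $n$ consecutive times at which $c_k\adj(A_k)b_k\ne0$. Indeed, Claim~\ref{cla:count} still shows that $\dim V_t$ is nondecreasing along each residue class modulo $n$, so $\dim V_t\ne\dim V_{t+n}$ for at most $n^2$ values of $t\ge0$. The first $(n^2+1)L$ times contain $n^2+1$ disjoint runs, and one of these must begin at a time $t$ with $\dim V_t=\dim V_{t+n}$. With this $t$ the rest of the argument is unchanged. Each stage now lasts $(n^2+1)L$ steps, and the system is uniformly nullifiable in $2n(n^2+1)L$ steps.
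\end{remark}

\end{document}
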